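\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}
\newtheorem{defn}{Definition}

\begin{document}

\title{Minimum-Time Herding with a Single Herder: A Traveling Salesman Law for Sparse Herds and an Area Law for Dense Herds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least time in which one pursuer of speed at most $V$ can gather $n$ non-interacting point evaders near a target in the plane, and keep them there, is studied. An evader at distance $d$ flees with speed $k/d^{\alpha}$, where $\alpha>1$. No evader starts closer to the pursuer than $\ell=(k/V)^{1/\alpha}$, and at least one starts $2\ell$ or more from the target. Let $L$ be the length of the shortest path from the pursuer through all the evaders to the target. For a target radius equal to any fixed fraction of $\ell$, the minimum time is shown to be $[L+O(\sqrt{n\ell L}+n\ell)]/V$, uniformly in $n$ and in the initial positions. Thus, when $L/n\gg\ell$, herding the evaders takes asymptotically the same time as visiting them. Dense herds are treated for the inverse square law. If the herd fills a large disc of area $A$ around the target and the pursuer starts just outside it, the minimum time lies asymptotically between $A/(4\sqrt{kV})$ and $A/(2\sqrt{kV})$. The upper value is achieved by an open-loop spiral.
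\end{abstract}

\section{Introduction}
Steering many agents by means of one agent that they avoid is a basic task in livestock handling, crowd management and swarm robotics \cite{vaughan,long}. It is especially difficult when the evaders are scattered and do not attract each other. The pursuer has only two control inputs, each of its moves disturbs all the evaders, and a flock that is pushed from behind spreads sideways. One wants to know whether a pursuer of limited speed can succeed from a general initial position and, if so, how long it needs.

The second question has mostly been examined numerically. Collecting and driving heuristics were introduced in \cite{strombom}, optimized herder paths were computed in \cite{ranganathan,brown}, and the number of herders required by a large herd was studied in \cite{lama}. Liu \emph{et al.} \cite{liu} proposed collecting cohesive subflocks in the order of a traveling salesman path, and tested this plan in simulation. On the theoretical side, exact controllability of one evader by one driver was proved in \cite{ko}. Several evaders were handled in \cite{pierson} with several herders, and in \cite{licitra} with a repulsion law that distinguishes the chased evader from the others. With no bound on its speed, one agent can confine a continuum under a sufficiently singular repulsion \cite{bz,bmn}, and one vortex can steer finitely many others \cite{dorsz}. The time needed in \cite{bmn,dorsz} is then arbitrarily short.

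The closest work is that of Singh and Chakraborty \cite{sc}, who considered identical evaders with inverse square repulsion and no cohesion. They showed that a circling or spiraling pursuer creates a stable limit cycle common to all the evaders. Their guarantee is local, and the regions of attraction are estimated numerically. For a pursuer circle of radius $R$, their eigenvalues give a time constant of order at least $R^3/k$, where $k$ is the repulsion strength.

In this paper, we bound the pursuer's speed by $V$ in the model of \cite{sc} and compare all possible strategies. We allow any repulsion $k/d^\alpha$ with $\alpha>1$ and put $\ell=(k/V)^{1/\alpha}$. The evaders start at distance at least $\ell$ from the pursuer, and one of them at distance at least $2\ell$ from the target. For a target disc whose radius is a fixed fraction of $\ell$, our results are as follows.
\begin{enumerate}
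\item Herding is possible from every such initial position, for every $n$ and every $V>0$. The minimum time is $[L+O(\sqrt{n\ell L}+n\ell)]/V$, where $L$ is the length of the shortest path from the pursuer through all the evaders to the target (Theorem \ref{thm:main}). For sparse herds, meaning $L/n\gg\ell$, the leading term depends on neither $k$ nor $\alpha$.
\item If the evaders start at least $\ell$ apart, the minimum time is within a constant factor of $L/V$ (Corollary \ref{cor:sep}).
\item Let $\alpha=2$, and let the pursuer start just outside a large disc of area $A$ centered at the target. One open-loop path herds the whole disc in time $(\frac12+o(1))A/\sqrt{kV}$. If the herd fills the disc with gaps much smaller than $\ell$, no strategy takes less than $(\frac14-o(1))A/\sqrt{kV}$ (Theorems \ref{thm:spiral} and \ref{thm:area}).
\item For many independent uniform evaders in this disc, the minimum time has order $\min\{\sqrt{nA}/V,\,A/\sqrt{kV}\}$ with high probability. At low density its constant is that of the random traveling salesman problem (Corollary \ref{cor:random}).
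\end{enumerate}
We are not aware of earlier matching upper and lower bounds on the time needed to herd many evaders.

The first result rests on two facts. A tight flock of any number of evaders can be pushed at almost the full speed $V$, because one lap of the circular pursuit of \cite{sc}, at a tuned angular velocity, turns the stretched axis of the flock into the compressed one. In addition, the long-range repulsion changes the length of a shortest route only slowly, however many evaders it acts on. Exchanging expanding and contracting directions is a device of Ma\~n\'e and Bochi in the theory of Lyapunov exponents \cite{bochi}. The second fact uses a known packing property of 2-optimal tours \cite{ckt}.

\section{Preliminaries and Problem Formulation}
The target is the origin of $\mathbb R^2$. The pursuer is at $p(t)$ and the evaders are at $x_1(t),\dots,x_n(t)$. A pursuer path is \emph{admissible} if it is Lipschitz with $|\dot p|\le V$.

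\subsection{Evader Kinematics}
Fix $k>0$ and $\alpha>1$. The evaders obey
\begin{equation}\label{eq:model}
\dot x_i=kF(x_i-p),\qquad F(y)=\frac{y}{|y|^{\alpha+1}}.
\end{equation}
The model of \cite{sc} is the case $\alpha=2$. At the distance $\ell=(k/V)^{1/\alpha}$, an evader flees with speed $V$. We assume throughout that
\begin{equation}\label{eq:assume}
\min_i|x_i(0)-p(0)|\ge\ell,\qquad \max_i|x_i(0)|\ge2\ell .
\end{equation}
That is, no evader is initially faster than the pursuer, and the herd is not already at the target.

\subsection{Problem Formulation}
\begin{problem}
Given $\epsilon\in(0,\ell]$, find the infimum $T_\epsilon$ of the times $T$ for which some admissible path yields $|x_i(t)|\le\epsilon$ for all $i$ and all $t\ge T$.
\end{problem}
Let $L$ be the least length of a polygonal path that starts at $p(0)$, visits all the points $x_i(0)$, and ends at the origin.

Except in statements that display $k$, $V$ or $\ell$, we measure length in units of $\ell$ and time in units of $\ell/V$, so that $k=V=\ell=1$. The letter $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line. Evaders influence nothing, so we may add fictitious ones. Any solution of \eqref{eq:model} that starts at distance at least $1$ from the pursuer will be called an evader.

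In the basis formed by $y/|y|$ and its normal,
\begin{equation}\label{eq:DF}
DF(y)=|y|^{-\alpha-1}\operatorname{diag}(-\alpha,1).
\end{equation}

\begin{lem}\label{lem:basic}
For any admissible path and any evaders $x,x'$, put $d=|x-p|$ and $w=x'-x$.
\begin{enumerate}
\item We have $\dot d\ge d^{-\alpha}-1$. Hence $d\ge1$ and $|\dot x|\le1$ at all times.
\item When both evaders are at distance at least $s$ from $p$, $|\dot w|\le2\alpha s^{-\alpha-1}|w|$. Hence $|w(t)|\le e^{2\alpha t}|w(0)|$.
\item If $\dot\Psi=DF(x-p)\Psi$ and $\Psi(0)=I$, then $|w(t)-\Psi(t)w(0)|\le Ce^{Ct}|w(0)|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1 is immediate from \eqref{eq:model}. Two points outside an open disc can be joined outside it by a curve at most $\pi/2$ times as long as their distance. Integrating \eqref{eq:DF} along this curve gives part 2. Next, $|\dot w-DF(x-p)w|\le C|w|^2$, by Taylor's formula if $|w|\le1/2$ and by part 2 otherwise. Gronwall's inequality gives part 3.
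\end{proof}

\begin{rem}
The condition $\alpha>1$ cannot be dropped. Let $0<\alpha\le1$, and let an evader be at distance $d_0\ge1$ from the pursuer. For the next $d_0/4$ time units, $3d_0/4\le d\le3d_0/2$. So its speed is at least $2/(3d_0)$, and its direction, which turns at rate at most $1/d$, changes by at most $1/3$. It therefore moves by at least $\cos(1/3)/6>1/7$. Thus $T_\epsilon=\infty$ for $\epsilon\le1/14$.
\end{rem}

\subsection{Coordinate Frames and Basic Maneuvers}
The pursuer steers relative to a fictitious \emph{lead} evader $c$. Write $c-p=\rho\nu$, where $\nu=(\cos\theta,\sin\theta)$ is the \emph{heading}, and let $\nu^\perp=(-\sin\theta,\cos\theta)$. Then
\begin{equation}\label{eq:lead}
\dot c=\rho^{-\alpha}\nu,\qquad
\dot p=(\rho^{-\alpha}-\dot\rho)\nu-\rho\dot\theta\,\nu^\perp .
\end{equation}
So $\rho$ and $\theta$ can be prescribed freely, subject to $|\dot p|\le1$. For another evader $x$, let $(u,v)$ be the coordinates of $w=x-c$ in the rotating frame $(\nu,\nu^\perp)$. The \emph{matrix} of a maneuver is the solution operator, in this frame, of the equation for $w$ linearized at $w=0$.

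\subsubsection{Orbit}
Keep $\rho\ge3$ and $\dot\theta=\omega>0$ constant. This is admissible if $\rho\omega\le2/3$. The lead runs on a circle of radius $\rho^{-\alpha}/\omega$, and $p$ and $c$ return to their positions after each lap. For $\alpha=2$, this is the periodic motion under circular pursuit found in \cite{sc}. With $\mu=\rho^{-\alpha-1}$, the linearized equation has the constant coefficient matrix
\begin{equation}\label{eq:lin}
\begin{bmatrix}-\alpha\mu&\omega\\-\omega&\mu\end{bmatrix}
=-\frac{(\alpha-1)\mu}{2}I+\omega B,
\end{equation}
where
\[
B=\begin{bmatrix}-\kappa&1\\-1&\kappa\end{bmatrix},\qquad
\kappa=\frac{(\alpha+1)\mu}{2\omega}.
\]
An orbit is \emph{standard} if $\omega=1/(2\rho)$. In that case $\kappa\le(\alpha+1)3^{-\alpha}\le2/3$.

\subsubsection{Turn}
Follow the standard orbit with $\rho=3$ for at most one lap. This produces any desired heading within time $12\pi$.

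\subsubsection{Sprint of length $m$}
Starting from $\rho=3$, run with $\dot p=\nu$ for time $m$, and then stand still until $\rho=3$ again. The heading is constant and $1\le\rho\le3$. The sprint lasts at most $m+C$ and translates both $p$ and $c$ by $m\nu$. By \eqref{eq:DF}, and since $\int\rho^{-\alpha}dt=m$, its matrix is
\begin{equation}\label{eq:sprint}
D=\operatorname{diag}(e^{-\alpha\sigma},e^{\sigma}),\qquad
\sigma=\int\rho^{-\alpha-1}dt\ge\frac m3 .
\end{equation}

\section{Herding of a Single Flock}
In this section we show how a tight flock is held together, transported, enlarged and stopped. No estimate depends on the number of evaders in the flock.

\subsection{Stability of Orbits}
Local stability was proved in \cite{sc} for $\alpha=2$. We need a basin whose size is proportional to $\rho$.

\begin{lem}\label{lem:orbit}
There is $\delta_0\in(0,1)$, depending only on $\alpha$, such that on any standard orbit, $|w(0)|\le\delta_0\rho$ implies
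\[
|w(t)|\le3|w(0)|e^{-(\alpha-1)\mu t/4}.
\]
\end{lem}
\begin{proof}
The form $Q=u^2+v^2-2\kappa uv$ is invariant under the flow of $B$, and $|w|^2/3\le Q\le5|w|^2/3$. For $|w|\le\rho/2$, the term omitted in the linearization is at most $C\mu|w|^2/\rho$. By \eqref{eq:lin},
\[
\dot Q\le-(\alpha-1)\mu Q+C\mu|w|^3/\rho .
\]
For small $\delta_0$, this is at most $-(\alpha-1)\mu Q/2$ as long as $|w|\le3\delta_0\rho$. During that time the claim holds with $\sqrt5$ in place of $3$, so $|w|$ never reaches $3\delta_0\rho$.
\end{proof}

\subsection{Transport at Almost Full Speed}
By \eqref{eq:sprint}, a sprint widens the flock exponentially. Undoing this by Lemma \ref{lem:orbit} would take a time proportional to the length of the sprint. The following \emph{exchange lap} avoids that loss.

\begin{lem}\label{lem:lap}
There is an admissible orbit with $\rho=3$ whose matrix $S$ over one full lap satisfies $S_{22}=0$.
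\end{lem}
\begin{proof}
The function $2\pi\cos\gamma-\gamma$ is larger than $3\pi/2$ at $\gamma=\pi/6$ and smaller at $\gamma=\pi/4$. Fix $\gamma\in(\pi/6,\pi/4)$ where it equals $3\pi/2$, and choose $\omega$ so that $\kappa=\sin\gamma$. Since $\kappa>1/2$, we have $\rho\omega<(\alpha+1)3^{-\alpha}\le2/3$, so the orbit is admissible. By \eqref{eq:lin}, $S$ is a multiple of $e^{2\pi B}$. Since $B^2=-(\cos^2\gamma)I$,
\begin{align*}
(e^{2\pi B})_{22}&=\cos(2\pi\cos\gamma)+\tan\gamma\,\sin(2\pi\cos\gamma)\\
&=\frac{\cos(2\pi\cos\gamma-\gamma)}{\cos\gamma}=0.\qedhere
\end{align*}
\end{proof}

Let $a\ge a_0$ be a parameter. Here $a_0\ge4$, and the number $K$ below, are large constants depending only on $\alpha$. The two requirements on $K$ appear in the proofs of Theorem \ref{thm:stride} and Lemma \ref{lem:merge}.

\begin{defn}
A set of evaders is \emph{packed} if $\rho=3$ and each of them is within $e^{-Ka}$ of the lead. A \emph{stride} in the direction $\nu$ consists of a turn to the heading $\nu$, a sprint of length $a$, an exchange lap, and another sprint of length $a$.
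\end{defn}

\begin{thm}\label{thm:stride}
A stride lasts at most $2a+C\le3a$ and displaces the pursuer by $2a\nu$, up to an error of at most $12\pi$. A set that is packed before the stride is packed after it.
\end{thm}
\begin{proof}
The first sentence follows from the description of the maneuvers. The two sprints have the same matrix $D$, and Lemma \ref{lem:lap} gives
\[
DSD=\begin{bmatrix}e^{-2\alpha\sigma}S_{11}&e^{-(\alpha-1)\sigma}S_{12}\\
e^{-(\alpha-1)\sigma}S_{21}&0\end{bmatrix}.
\]
The matrix of the turn has norm at most $C$. So the matrix of the stride has norm at most $Ce^{-(\alpha-1)a/3}$, which is at most $1/2$ for large $a_0$. By Lemma \ref{lem:basic}, an offset $w$ from the lead ends with norm at most $|w|/2+Ce^{Ca}|w|^2$. This is at most $|w|$ when $|w|\le e^{-Ka}$ and $K$ is large.
\end{proof}

\subsection{Adding Evaders to the Flock}
\begin{lem}\label{lem:gather}
Let a set $Y$ of evaders, including the lead, lie within distance $M$ of $p$. Suppose that a unit vector $\xi$ satisfies $\xi\cdot(y-p)\le0$ for all $y\in Y$. Then the pursuer can achieve $\rho=3$ and $|y-c|\le\delta_0$ for all $y\in Y$, in a time bounded in terms of $M$ and $\alpha$. Its path depends only on $M$, $\xi$ and the initial values of $p$ and $c$.
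\end{lem}
\begin{proof}
First run with $\dot p=\xi$ for a time $\tau$. The quantity $f=\xi\cdot(y-p)$ satisfies $\dot f=f/|y-p|^{\alpha+1}-1$, so $f(t)\le-t$. Each $y\in Y$ therefore moves by at most
\[
\int_0^\infty\min\{1,t^{-\alpha}\}\,dt=\frac{\alpha}{\alpha-1}.
\]
The diameter of $Y$ is now at most $2M+C$, while $\tau\le\rho\le\tau+M+C$. Choose $\tau\ge3$, depending only on $M$ and $\alpha$, so that this bound on the diameter is at most $\delta_0\tau$.

Next follow the standard orbit with this value of $\rho$, until Lemma \ref{lem:orbit} guarantees $|y-c|\le\delta_0e^{-3\alpha\rho}$. Finally run with $\dot p=\nu$ until the distance to the lead is $3$. This distance falls at rate at least $2/3$, so the run takes at most $3\rho/2$. Part 2 of Lemma \ref{lem:basic} completes the proof.
\end{proof}

\begin{lem}\label{lem:merge}
If $G$ is packed and the evader $y$ is within $4a$ of the pursuer, then $G\cup\{y\}$ can be packed in time at most $Ca$.
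\end{lem}
\begin{proof}
A \emph{hop} is a turn to the direction that $y-p$ has when the turn begins, followed by a sprint of length $12\pi+2$. Let the constant $t_0\ge12\pi+2$ bound its duration. Suppose that $|y-p|\ge2t_0$ before a hop. The hop brings the pursuer closer to the old position of $y$ by at least $2$. Meanwhile $|y-p|\ge t_0$, so $y$ moves by at most $t_0^{1-\alpha}\le1$. Hence at most $4a$ hops achieve $|y-p|\le2t_0$.

Any two vectors lie in a closed half-plane whose boundary contains zero. So Lemma \ref{lem:gather} applies to $\{c,y\}$ with $M=2t_0$. We have thus reached $\rho=3$ and $|y-c|\le\delta_0$ in time at most $C_1a$, where $C_1$ does not depend on $K$. By Lemma \ref{lem:basic}, the members of $G$ are now within $e^{(2\alpha C_1-K)a}$ of the lead, which is at most $\delta_0$ if $K$ is large. By Lemma \ref{lem:orbit}, a standard orbit of duration $CKa$ packs $G\cup\{y\}$.
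\end{proof}

From now on $K$ is fixed. In particular, $e^{-Ka}\le\delta_0$.

\subsection{Stopping at the Target}
\begin{lem}\label{lem:park}
Let $\rho=3$, and let all the evaders be within $\delta_0$ of the lead. For $\epsilon\in(0,1]$, there is a path that keeps them all within $\epsilon$ of the origin from time $C(|p|+\epsilon^{-1/(\alpha-1)})$ onward. It depends only on $\epsilon$ and the initial values of $p$ and $c$.
\end{lem}
\begin{proof}
Put $\rho_\epsilon=\max\{3,(8/\epsilon)^{1/(\alpha-1)}\}$. If the pursuer backs away with $\dot p=-\nu$ from $\rho=3$ to $\rho=\rho_\epsilon$, the lead advances by a fixed distance $\Delta\le\int_3^\infty\rho^{-\alpha}d\rho\le C$.

Consider the following path. A sprint of length $|c|+\Delta+5$ ensures $|c|\ge\Delta+5$. During a turn, the lead stays on a circle of diameter at most $4$, and the forward tangent rays of a circle cover its exterior. So some turn points the heading at the origin and leaves $|c|>\Delta$. Now sprint the length $|c|-\Delta$ and back away. This gives $c=0$ and $\rho=\rho_\epsilon$ after a total time $t_1\le C(|p|+\rho_\epsilon)$. Follow the standard orbit from then on. The lead stays on a circle through the origin of diameter $4\rho_\epsilon^{1-\alpha}\le\epsilon/2$.

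Precede this path by enough full standard laps with $\rho=3$ to reduce all offsets to $\delta_0\epsilon e^{-2\alpha t_1}/6$. These laps restore $p$ and $c$, and they take time at most $C(1+t_1+\ln(1/\epsilon))$. The offsets are then at most $\delta_0\epsilon/6$ when the final orbit begins. By Lemma \ref{lem:orbit}, they never again exceed $\epsilon/2$.
\end{proof}

\section{Herding of Multiple Scattered Evaders}
The evaders that have not yet been collected keep moving, and their displacements accumulate over a long tour. We do not estimate these displacements. We follow the cost of the best remaining route instead.

\subsection{A Truncated Route Length}
Let $h(s)=\max\{s-a,0\}$. Given a point $q$ and a finite set $U$ of evaders, a \emph{route} starts at $q$, visits the current positions of the members of $U$ in some order, and ends at the origin. Its cost is the sum of $h$ over the lengths of its edges. Let $\Phi(q,U)$ be the least cost. For the whole herd at time $0$,
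\begin{equation}\label{eq:PhiL}
L-(n+1)a\le\Phi(p(0),U)\le L .
\end{equation}
The function $\Phi$ is $1$-Lipschitz in $q$. For $y\in U$, we also have
\begin{align}
\Phi(q,U\setminus\{y\})&\le\Phi(q,U)+a,\label{eq:del}\\
\Phi(q,U\setminus\{y\})&\ge\Phi(q,U)-a\quad\text{if }|y-q|\le a.\label{eq:ins}
\end{align}
For \eqref{eq:del}, skip $y$ and use $h(s+s')\le h(s)+h(s')+a$. For \eqref{eq:ins}, insert $y$ as the first stop.

Call an edge \emph{active} if it is longer than $a$. The next lemma adapts the edge-exchange argument of \cite{ckt} to the cost $h$.

\begin{lem}\label{lem:pack}
Let $0<\lambda\le s$. In an optimal route, at most $C(s/\lambda)^2$ active edges of length at least $\lambda$ have an endpoint in a given disc of radius $2s$.
\end{lem}
\begin{proof}
Orient the edges along the route and sort their directions into $13$ equal sectors. Let $(x,x')$ and $(y,y')$ be distinct active edges in one sector, with lengths $\lambda_1\ge\lambda_2\ge\lambda$. Their unit directions differ by less than $1/2$, so
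\[
|(x'-y')-(x-y)|\le\lambda_1-\lambda_2/2 .
\]
Reversing the part of the route between them replaces them by edges of lengths $|x-y|$ and $|x'-y'|$. If one of these lengths were less than $\lambda_2/2$, the other would be less than $\lambda_1$. Since $\lambda_2>a$, the cost would strictly decrease. Hence, within a sector, the tails are at least $\lambda/2$ apart, and so are the heads. Comparing areas gives the bound.
\end{proof}

\begin{lem}\label{lem:drift}
Fix $q$, $U$ and $b\in[1,a]$. On any time interval on which all members of $U$ are at distance at least $b$ from the pursuer,
\[
\Bigl|\frac{d}{dt}\Phi(q,U)\Bigr|\le Cb^{-\alpha}\quad\text{almost everywhere}.
\]
\end{lem}
\begin{proof}
The function $\Phi$ and the costs of all possible edges are Lipschitz in time. Consider a time at which they are all differentiable, and take an optimal route. Its cost touches $\Phi$ from above, so the two have the same derivative. Inactive edges contribute nothing, since their cost is at its minimum. The first and last edges contribute at most $b^{-\alpha}$ each.

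The remaining active edges join two evaders. Group them by the distance from $p$ to the nearer endpoint, which lies in $[s,2s)$ for some $s=2^jb$, $j\ge0$. Fix one group. By Lemma \ref{lem:pack}, it has at most $C$ edges of length at least $s$, and each contributes at most $2s^{-\alpha}$.

Every other edge of the group has length in $[\lambda,2\lambda)$ for some $\lambda=2^ia<s$, $i\ge0$. There are at most $C(s/\lambda)^2$ edges for each $\lambda$. By Lemma \ref{lem:basic}, each contributes at most $C\lambda s^{-\alpha-1}$. Summing over $i$, the whole group contributes at most $C(s^{-\alpha}+s^{1-\alpha}/a)$. Since $\alpha>1$ and $b\le a$, the sum over $j$ is at most $Cb^{-\alpha}$.
\end{proof}

\subsection{The Minimum Herding Time}
\begin{thm}\label{thm:main}
Let $\alpha>1$, $n\ge1$, $k,V>0$ and $\epsilon\in(0,\ell]$, and assume \eqref{eq:assume}. Put $E=\sqrt{n\ell L}+n\ell$. Then
\[
L-CE\le VT_\epsilon\le L+CE+C\ell\,(\ell/\epsilon)^{1/(\alpha-1)},
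\]
where $C$ depends only on $\alpha$. The lower bound holds even if the evaders are required to be in the target disc only at one common instant.
\end{thm}
\begin{proof}
Take $a=a_0+\sqrt{L/n}$, so that $L/a+na\le CE$.

\textbf{Step 1: The strategy.} Place a lead at distance $3$ from $p(0)$. Let $U$ be the set of uncollected evaders, initially the whole herd. The pursuer repeatedly applies the first of the following rules whose condition holds.
\begin{enumerate}
\item If some $y\in U$ is within $4a$ of $p$, add it to the collected flock by Lemma \ref{lem:merge} and delete it from $U$.
\item If $U\ne\emptyset$ or $|p|>4a$, make a stride in the direction of the first edge of an optimal route for $\Phi(p,U)$.
\item Otherwise, finish by Lemma \ref{lem:park}.
\end{enumerate}
By Theorem \ref{thm:stride} and Lemma \ref{lem:merge}, the collected flock is packed whenever a rule is chosen.

\textbf{Step 2: The upper bound.} Rule 1 is used at most $n$ times, and each use lasts at most $Ca$. Each use raises $\Phi(p,U)$ by at most $Ca$. This follows from the Lipschitz property, Lemma \ref{lem:drift} with $b=1$, and \eqref{eq:del}.

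Under rule 2, the first edge is longer than $4a$. If the members of $U$ were frozen, the stride would lower $\Phi(p,U)$ by at least $2a-12\pi$. They start farther than $4a$ from $p$, and the stride lasts at most $3a$. By Lemma \ref{lem:basic}, they stay farther than $a$. Apply Lemma \ref{lem:drift} with $b=a$ and with $q$ equal to the pursuer's position after the stride. It shows that their motion changes $\Phi$ by at most $Ca^{1-\alpha}\le C$. So each stride lowers $\Phi(p,U)$ by at least $2a-C$, which exceeds $a$ for large $a_0$.

Since $\Phi\ge0$, \eqref{eq:PhiL} shows that there are at most $(L+Cna)/(2a-C)$ strides. Rule 3 is therefore reached, with $U=\emptyset$ and $|p|\le4a$. The total time is at most
\[
\frac{2a+C}{2a-C}(L+Cna)+Cna+C\epsilon^{-1/(\alpha-1)} .
\]
This is at most $L+C(L/a+na)+C\epsilon^{-1/(\alpha-1)}$, as required.

\textbf{Step 3: The lower bound.} Take any admissible path, and a time $T$ at which $|x_i|\le1$ for all $i$. We may assume $T\le L$. Now start with $U$ equal to the whole herd, and delete each evader at the first time that it is within $a$ of the pursuer. By \eqref{eq:ins}, a deletion lowers $\Phi(p,U)$ by at most $a$. Between deletions, $\Phi(p,U)$ falls at rate at most $1+C/a$, by the Lipschitz property and Lemma \ref{lem:drift}. Thus, at every time $t$,
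\begin{equation}\label{eq:low}
\Phi(p,U)\ge L-(2n+1)a-(1+C/a)t .
\end{equation}

Let $t'$ be the last time before $T$ at which $\max_i|x_i|=2$. On $[t',T]$ all the evaders lie in the disc of radius $2$ about the origin, and one of them, say $x$, travels at least a unit distance. Choose $C_2$ with $\int_{C_2}^\infty s^{-\alpha}ds<1$. There must be a time $t\in[t',T]$ with
\[
|x(t)-p(t)|\le T-t+C_2,
\]
since otherwise $x$ would travel less than $1$. At this time, the first edge of any route has length at most $|x-p|+4$. Its other edges have length at most $4\le a$. Hence $\Phi(p,U)\le T-t+C_2$. Combining this with \eqref{eq:low} and $t\le L$ gives $T\ge L-C(na+L/a)$.
\end{proof}

For fixed $\alpha$ and $\epsilon/\ell$, it follows that $VT_\epsilon/L\to1$ as $L/(n\ell)\to\infty$, uniformly in $n$ and in the initial positions. A weaker spacing condition still determines the order of the minimum time.

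\begin{cor}\label{cor:sep}
If \eqref{eq:assume} holds and the evaders start at least $\ell$ apart, then $L/C\le VT_\ell\le CL$.
\end{cor}
\begin{proof}
Here $L\ge\max\{2,n-1\}$, so the upper bound follows from Theorem \ref{thm:main}. For the lower bound, take a maximal subset of evaders that are at least $M\ge1$ apart and include one farthest from the target. Let it have $m$ members and shortest path length $L'$. Then $L'\ge\max\{2,M(m-1)\}$.

Deleting evaders cannot increase the minimum time. So, for a large constant $M$, Theorem \ref{thm:main} gives $T_1\ge\frac34L'-Cm\ge\frac12L'-C$. As $T_1\ge1$, we get $L'\le CT_1$. Every evader is within $M$ of the subset, so $n\le(2M+1)^2m$. Adding detours gives $L\le L'+2Mn\le CL'$.
\end{proof}

\section{A Simplified Herding Law for Dense Herds}\label{sec:dense}
Theorem \ref{thm:main} does not determine the time when $L/n$ is much smaller than $\ell$. We treat dense herds for $\alpha=2$, so that $\ell V=\sqrt{kV}$. The pursuer starts at distance $R\ge5\ell$ from the target. The evaders start in the disc $\mathcal D=\{|x|\le R-3\ell\}$, whose area is denoted by $A$.

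\subsection{An Open-Loop Spiral}
A pursuer running along a straight line sends an evader from lateral distance $b$ to lateral distance $\sqrt{b^2+4\ell^2}$. The relative motion is a plane section of the classical flow past a Rankine half-body \cite{batchelor}. This suggests an inward spiral with pitch slightly below $2\ell$.

\begin{thm}\label{thm:spiral}
Let $\alpha=2$ and fix $\epsilon/\ell\in(0,1]$. There is an admissible path, independent of the evaders, that keeps every evader starting in $\mathcal D$ within $\epsilon$ of the target from time
\[
\Bigl(\frac12+o(1)\Bigr)\frac{A}{\sqrt{kV}}
\]
onward, where $o(1)\to0$ as $R/\ell\to\infty$.
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{A Lower Bound for All Strategies}
The divergence of $F$ was used in \cite{bmn} to limit the rate at which a herd loses area. To take the speed limit into account, we weight the area by a function of the distance to the pursuer.

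\begin{lem}\label{lem:area}
Let $\alpha=2$, and let $\Omega_t$ be the image at time $t$ of a compact set $\Omega_0\subset\mathcal D$ of evaders. Put $g(d)=\sqrt{1-d^{-2}}$ and
\[
W(t)=\int_{\Omega_t}g(|x-p(t)|)\,dx .
\]
Then $W(t)\ge W(0)-4t$ for every admissible path.
\end{lem}
\begin{proof}
Write $x-p=d\,\xi$ with $|\xi|=1$. Initially $d\ge3$, so by Lemma \ref{lem:basic}, $d$ stays bounded away from $1$ on bounded time intervals. We have $\operatorname{div}F=-d^{-3}$, $\dot d=d^{-2}-\dot p\cdot\xi$ and $gg'=d^{-3}$. Therefore
\[
\dot W=\int_{\Omega_t}\Bigl(g'\dot d-\frac g{d^3}\Bigr)dx
=-\int_{\Omega_t}\frac{1+\dot p\cdot\xi-2d^{-2}}{d^3g}\,dx .
\]
Bound the last integral by the integral of the positive part of its integrand over $\{d>1\}$. This bound is a convex, rotation invariant function of $\dot p$, so it is largest when $|\dot p|=1$. Use polar coordinates about $p$, with $\dot p\cdot\xi=\cos\vartheta$ and $1/d=\cos(\chi/2)$. The bound becomes
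\[
\int_0^\pi\!\!\int_\vartheta^\pi(\cos\vartheta-\cos\chi)\,d\chi\,d\vartheta=4.\qedhere
\]
\end{proof}

The next theorem carries this estimate over to finite herds, even when the pursuer knows every position.

\begin{thm}\label{thm:area}
Let $\alpha=2$, $\epsilon\le\ell$ and $0<\eta<1/2$. Let $A_\eta$ be the area of the set of points of $\mathcal D$ that are within $\eta\ell$ of some $x_i(0)$. Then
\[
4\sqrt{kV}\,T_\epsilon\ge\bigl(1-(2\eta)^{1/32}\bigr)A_\eta-\ell^2\Bigl(2\pi\ln\frac R\ell+8\Bigr).
\]
\end{thm}
\begin{proof}
Call this set $\Omega_0$ and fill it with fictitious evaders. Initially $3\le d\le2R$ on it, and $1-g\le d^{-2}$. So $W(0)\ge A_\eta-2\pi\ln R$.

Suppose that $|x_i(T)|\le1$ for all $i$. Follow an evader $x$ from $\Omega_0$, and choose $x_i$ with $|x(0)-x_i(0)|\le\eta$. The Jacobian of the flow along $x$ is the decreasing function $J(t)=\exp(-\int_0^td^{-3})$. As long as $|x-x_i|\le1/2$, we have $|x_i-p|\ge d/2$. Lemma \ref{lem:basic} then bounds the relative growth rate of $|x-x_i|$ by $32d^{-3}$, so $|x-x_i|\le\eta J^{-32}$.

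Consequently, either $|x-x_i|$ stays below $1/2$ and $|x(T)|\le3/2$, or else $J(T)\le(2\eta)^{1/32}$. Hence
\[
W(T)\le\operatorname{area}(\Omega_T)\le\frac{9\pi}4+(2\eta)^{1/32}A_\eta ,
\]
and Lemma \ref{lem:area} gives the claim.
\end{proof}

\section{Randomly Placed Evaders}
We illustrate the two regimes with a random herd. The following classical result is needed.

\begin{prop}[\cite{bhh}]\label{prop:bhh}
There is a constant $\beta>0$ such that the length of the shortest closed tour through $n$ independent uniform points in a disc of unit area, divided by $\sqrt n$, tends to $\beta$ almost surely.
\end{prop}

\begin{cor}\label{cor:random}
In the setting of Section \ref{sec:dense}, let the evaders be independent and uniform in $\mathcal D$. Fix $\epsilon/\ell\in(0,1]$, and let $n\to\infty$ and $R/\ell\to\infty$. For each $\zeta>0$, the following hold with probability tending to one.
\begin{enumerate}
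\item If $n\ell^2/A\to0$, then $|VT_\epsilon/\sqrt{nA}-\beta|\le\zeta$.
\item If $n\ell^2/A\to\infty$, then $\frac14-\zeta\le\sqrt{kV}\,T_\epsilon/A\le\frac12+\zeta$.
\item In all cases, $T_\epsilon$ is within an absolute constant factor of $\min\{\sqrt{nA}/V,\ A/\sqrt{kV}\}$.
\end{enumerate}
\end{cor}
\begin{proof}
Condition \eqref{eq:assume} holds with probability tending to one. The length $L$ differs from that of the shortest closed tour by at most $CR$. By Proposition \ref{prop:bhh}, $L/\sqrt{nA}\to\beta$ in probability. Part 1 now follows from Theorem \ref{thm:main}.

For fixed $\eta$ and large $R$, a given point of $\mathcal D$ is farther than $\eta$ from every evader with probability at most $e^{-n\eta^2/A}$. So in part 2, $A_\eta/A\to1$ in probability. Apply Theorem \ref{thm:area} with small $\eta$, together with Theorem \ref{thm:spiral}.

The upper bound in part 3 follows from Theorem \ref{thm:main} if $n\le A$, and from Theorem \ref{thm:spiral} otherwise. For the lower bound, keep only the first $m=\min\{n,\lfloor\zeta_0A\rfloor\}$ evaders. If $\zeta_0$ is a small absolute constant, Theorem \ref{thm:main} gives $T_\epsilon\ge\frac12\beta\sqrt{mA}$ with probability tending to one.
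\end{proof}

\section{Conclusion}
We have determined, to leading order, the minimum time for one speed-limited pursuer to herd a sparse set of evaders under any repulsion $k/d^\alpha$ with $\alpha>1$. It is the time needed to run along the shortest path through them to the target. For a dense herd filling a large disc under the inverse square law, the time is of order $A/\sqrt{kV}$, and an open-loop spiral is asymptotically within a factor of two of the best fully informed strategy. The exact constant in the dense case remains open. The sparse strategy uses optimal routes and compresses the flock to a very small diameter, so its efficient computation, and its adaptation to noisy evaders or evaders of positive size, require further work.

\section*{Appendix A}
\textbf{Proof of Theorem \ref{thm:spiral}:} Fix $\zeta\in(0,1/4)$ and put $m=2-4\zeta$. We choose $M$ large in terms of $\zeta$, and then $R_1$ large in terms of both. In Steps 1--3, $o(1)$ refers to $R_1\to\infty$ and is uniform in $R\ge R_1$.

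Let $(r_p,\varphi)$ be the polar coordinates of the pursuer, with $\varphi(0)=0$. It runs at unit speed along the spiral $r_p=R-m\varphi/(2\pi)$ until $r_p=R_1$. Thus $r_p\dot\varphi=1+o(1)$. For an evader $x$, let $r=|x|$, and let $\psi\in(-\pi,\pi]$ be its polar angle relative to the pursuer. As in \cite{sc},
\begin{equation}\label{eq:polar}
\dot r=\frac{r-r_p\cos\psi}{d^3},\qquad
\dot\psi=\frac{r_p\sin\psi}{rd^3}-\dot\varphi .
\end{equation}
Define the depth $b=r_p-r$ and the arc coordinate $s=r_p\psi$. Then $d^2=b^2+4rr_p\sin^2(\psi/2)$.

We claim that $b>\zeta$ throughout the spiral. Initially $b\ge3$. So if the claim fails, there is a time interval on which $\zeta\le b\le3$, which begins with $b=3$ and ends with $b=\zeta$. We work on this interval, where $r/r_p=1+o(1)$. Since
\[
r-r_p\cos\psi=\frac{d^2+r^2-r_p^2}{2r}\le\frac{d^2}{2r},
\]
we have
\begin{equation}\label{eq:depth}
\dot b\ge-\frac{m\dot\varphi}{2\pi}-\frac1{2rd}.
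\end{equation}

\textbf{Step 1: The near zone $|s|\le M$.} Put $\tilde d=\sqrt{s^2+b^2}$. Here $\tilde d=d+o(1)\ge1-o(1)$, and \eqref{eq:polar} gives
\[
\dot s=\frac{s}{\tilde d^3}-1+o(1),\qquad \dot b=\frac b{\tilde d^3}+o(1).
\]
As $s/\tilde d\le M/\sqrt{M^2+\zeta^2}<1$, the derivative $\dot s$ is below a negative constant depending only on $M$ and $\zeta$. So the zone is entered only at $s=M$ and left only at $s=-M$, and each stay has bounded duration. By \eqref{eq:depth}, $b$ drops by at most $o(1)$ during a stay.

The stream function $H=b^2/2+s/\tilde d$ satisfies $\dot H=o(1)$, so it changes by $o(1)$ during a stay. After a complete crossing, therefore,
\[
b^2\ge\frac{4M}{\sqrt{M^2+9}}-o(1)\ge(2-\zeta)^2 .
\]

\textbf{Step 2: The far zone $|s|\ge M$.} Here $d\ge M/2$. Since $|r_p\sin\psi|\le d$, \eqref{eq:polar} gives $\dot\psi=-(1+O(M^{-2}))\dot\varphi$. During one stay, the relative angle cannot pass through zero modulo $2\pi$. So $\varphi$ increases by at most $2\pi(1+O(M^{-2}))$. By \eqref{eq:depth}, $b$ drops by at most $m+O(1/M)\le2-3\zeta$.

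\textbf{Step 3: Proof of the claim.} A stay in the far zone begins at the start of the interval, or after an initial partial crossing of the near zone, or after a complete crossing. In each case it begins with $b\ge2-\zeta$. Hence $b\ge2\zeta$ in the far zone and $b\ge2\zeta-o(1)$ in the near zone. This contradicts the final value $b=\zeta$.

\textbf{Step 4: The final phase.} The spiral has length at most $\pi R^2/m+R$. When it ends, $|p|=R_1$ and every evader satisfies $|x|<R_1$. Put $\xi=p/|p|$ and place a lead at $p-3\xi$. All the evaders are within $2R_1$ of $p$ and satisfy $\xi\cdot(x-p)\le0$. Lemmas \ref{lem:gather} and \ref{lem:park} complete the herding along a path that does not depend on the evaders, in a time $C_{\zeta,\epsilon}$ that does not depend on $R$. The total time is at most
\[
\frac{\pi R^2}{2-4\zeta}+R+C_{\zeta,\epsilon}.
\]
Since $A/(\pi R^2)\to1$ and $\zeta$ is arbitrary, the theorem follows. \hfill$\square$

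\end{document}
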